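# POINTWISE CONVERGENCE OF ADAPTIVE MINIMUM VARIANCE CONTROL VIA NON-MONOTONE WEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum variance controllers are known to be optimal on a time average. This paper studies whether their errors converge pointwise when no excitation is assumed. The plant is a scalar minimum phase ARMAX system with known delay and order bounds, satisfying the usual passivity condition. A single extended least squares recursion with non-monotone weights makes the excess tracking error $e_k$ tend to zero almost surely, with $\sum|e_k|^p<\infty$ for every $p>2$. This holds for every bounded trajectory when the noise is a bounded martingale difference, and for every bounded deterministic trajectory when it is i.i.d. with all moments finite. An integral test describes exactly which summability properties are attainable. Without weighting the conclusion is false. For a first order plant, modelled with one spare input lag, there is a bounded deterministic trajectory under which neither the tracking error nor the state estimation error of extended least squares converges to its optimal value. This answers a question of Kumar and Moore.

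## 1. INTRODUCTION

A self-tuning controller should eventually behave like the controller one would build for a known plant. In the absence of noise this is literally so: the tracking error tends to zero and all signals stay bounded, without excitation [2]. The stochastic theory generally delivers less. If $e_k$ is the tracking error in excess of the unavoidable noise term, the standard conclusion is that the time average of $e_k^2$ tends to zero [3]. That leaves room for bursts of fixed size which recur forever.

Kumar and Moore [1] proposed to select the weights in extended least squares (ELS) from a stability measure already computed by the algorithm. With decreasing weights they obtained $\sum k^{-1/2-\varepsilon}e_k^2<\infty$. They noted that their results are of Cesàro type. In Remark 3 after their Theorem 3.2 they asked whether the state estimation error can fail to tend to zero when there is neither weighting nor persistent excitation. They also announced a non-Cesàro result for a related algorithm with projections, in a manuscript that I have not seen.

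Later work has given strong results for time averages. Lai and Wei [4] bounded the accumulated ELS errors logarithmically. Guo and Chen [5] proved stability and optimality of unweighted trackers, and Ren and Kumar [6] treated general delay. Bercu [7] and Guo [8] used logarithmically decreasing weights, for which the parameter estimates converge [8].

Pointwise conclusions have usually come through consistency of the parameter estimates, which requires identifiability and, in general, excitation [9]. For white noise, unit delay and a coprimeness condition, excitation can be dispensed with [10, 11], and Liu [11, Lemma 5.2] obtains $e_k\to0$ in that setting. In the bandit literature, He, Zhou and Gu [12] make errors above any given size occur only finitely often. They use a growing bank of estimators, and assume bounded regressors, white sub-Gaussian noise and known scales. None of these assumptions is available in the closed loop considered here.

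The first contribution of this paper is a weighting rule under which $e_k\to0$ almost surely, for the plants and noises specified in the abstract. It needs no probing, identifiability, parameter bound, or knowledge of the sign of the input gain. Its weights must be allowed to rise, whereas the classical passivity argument needs them to fall. Lemma 2.2 removes this obstacle.

The second contribution is a sharp rate. For a positive nonincreasing function $\phi$, the property
$$\sum_k e_k^2\,\phi(1+\log^+e_k^{-2})<\infty$$
can be guaranteed over this class if and only if $\int_1^\infty\phi<\infty$.

The third contribution is a counterexample. It shows that, for pointwise convergence, the failure asked about in [1] does occur, in closed loop and with probability one.

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 gives the counterexample and the lower bound, and Section 5 concludes.

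## 2. PLANT, ALGORITHM AND CONVERGENCE CONDITIONS

Throughout, $K$ and $c$ denote finite positive constants. They may change from line to line and depend on the sample path, but not on time. A *stable filter* is a causal time-invariant linear map with geometrically decaying impulse response.

**Signal Model.** With $L$ the unit delay, consider the scalar plant
$$A(L)z_k=B(L)u_{k-N}+C(L)\nu_k,\qquad A(0)=C(0)=1,\quad b=B(0)\ne0. \tag{2.1}$$
The delay $N\ge1$ and upper bounds on the degrees are known. The plant starts at rest: $z_k=\nu_k=0$ for $k\le0$, and $u_k=0$ for $k<0$. All signals are adapted to a filtration $\mathcal F_k$, and
$$E[\nu_k|\mathcal F_{k-1}]=0,\qquad E[\nu_k^2|\mathcal F_{k-1}]\le\sigma^2. \tag{2.2}$$

Let $F,\bar F$ be the polynomials of degree less than $N$ with $AF\equiv C$ and $\bar FC\equiv1$ modulo $L^N$. Put $D=\bar FC$ and $n_k=F(L)\nu_k$, so that $n_k$ is the error of the optimal $N$-step predictor. Both $\bar FFA$ and $D$ equal $1$ modulo $L^N$. Multiplying (2.1) by $\bar FF$ therefore gives
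$$z_k=\theta'x_k+n_k,\qquad x_k'=[z_{k-N},\dots;\ u_{k-N},\dots;\ n_{k-N},\dots]. \tag{2.3}$$
The three blocks of consecutive lags may be longer than necessary. Let $\iota$ be the coordinate vector of $u_{k-N}$, so that $\iota'\theta=b$. For $N=1$ we have $n_k=\nu_k$ and $D=C$.

**State and Parameter Estimation.** Form $\hat x_k$ from $x_k$ by replacing each $n_j$ with the residual $\hat n_j=z_j-\hat\theta_j'\hat x_j$. Take any fixed $\hat\theta_0$ and $P_0>0$, use the same values at negative times, and set
$$P_k^{-1}=P_{k-1}^{-1}+\gamma_k\hat x_k\hat x_k',\qquad \hat\theta_k=\hat\theta_{k-1}+\gamma_kP_k\hat x_k(z_k-\hat\theta_{k-1}'\hat x_k). \tag{2.4}$$
Write
$$\alpha_k=\hat x_k'P_{k-1}\hat x_k,\qquad a_k=\frac{\gamma_k\alpha_k}{1+\gamma_k\alpha_k}=\gamma_k\hat x_k'P_k\hat x_k .$$
Here $\alpha_k$ is the stability measure of [1]. The matrix inversion lemma gives
$$P_k\hat x_k=(1-a_k)P_{k-1}\hat x_k,\qquad P_{k-1}-P_k=\gamma_k(1-a_k)P_{k-1}\hat x_k\hat x_k'P_{k-1}, \tag{2.5}$$
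and hence, by the Cauchy–Schwarz inequality,
$$a_k\alpha_k\le\|\hat x_k\|^2\operatorname{tr}(P_{k-1}-P_k). \tag{2.6}$$

**Weighting Rule.** Fix $g:[1,\infty)\to(0,1]$ such that
$$g(1)=1,\quad g(s)\text{ is nonincreasing},\quad s^2g(s)\text{ is nondecreasing},\quad \int_1^\infty g<\infty. \tag{2.7}$$
An example is $g(s)=s^{-1-\delta}$ with $0<\delta\le1$. Note that always $g(s)\ge s^{-2}$. With $\mu_0=0$ and $\hat\alpha_k=\min(\alpha_k,1)$, select
$$\mu_k=\tfrac12\mu_{k-1}+1+\|\hat x_k\|^2,\qquad \lambda_k=1+\log(\mu_k/\hat\alpha_k),\qquad \gamma_k=g(\lambda_k). \tag{2.8}$$
If $\hat x_k=0$, put $\lambda_k=\infty$ and $\gamma_k=0$. The quantities $\hat x_k,\gamma_k,P_k$ are $\mathcal F_{k-N}$-measurable.

**Prediction and Control.** To avoid division by zero, define
$$\bar\theta_k=\hat\theta_k+\operatorname{sgn}(\iota'\hat\theta_k)P_k\iota,\qquad \operatorname{sgn}0=1.$$
Modifications of this kind go back to [13]; see also [10]. The prediction of $z_k$ is $\bar\theta_{k-N}'\hat x_k$, and its excess error is
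$$e_k=z_k-n_k-\bar\theta_{k-N}'\hat x_k .$$
To track a trajectory $z^*$, choose $u_k$ for $k\ge0$ as the unique solution of
$$\bar\theta_k'\hat x_{k+N}=z^*_{k+N}. \tag{2.9}$$
With $z_k^*=0$ for $k<N$, we then have $e_k=z_k-z_k^*-n_k$ for all $k$.

**Error Equations.** Put $\tilde\theta_k=\theta-\hat\theta_k$, $\tilde x_k=x_k-\hat x_k$, and
$$\xi_k=\hat n_k-n_k,\qquad h_k=(1-D(L))\xi_k,\qquad q_k=\tilde\theta_k'\hat x_k,\qquad f_k=\tilde\theta_{k-1}'\hat x_k+h_k .$$
The nonzero entries of $\tilde x_k$ are delayed values of $-\xi_k$. Since $z_k=\theta'\hat x_k+n_k+h_k$,
$$\tilde\theta_k=\tilde\theta_{k-1}-\Delta_k,\quad \Delta_k=\gamma_kP_k\hat x_k(f_k+n_k),\quad \xi_k=q_k+h_k=(1-a_k)f_k-a_kn_k. \tag{2.10}$$
In particular $q=D\xi$. Define
$$V_k=\tilde\theta_k'P_k^{-1}\tilde\theta_k,\qquad \eta_k=\Delta_k'P_{k-1}^{-1}\Delta_k=\gamma_ka_k(1-a_k)(f_k+n_k)^2 .$$
Expanding $V_k$ by means of (2.10) yields
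$$\begin{aligned}V_k-V_{k-1}&=\gamma_k\big[(n_k+h_k)^2-(1-a_k)(f_k+n_k)^2\big]\\&=-\gamma_k(\xi_k^2-h_k^2)-2\gamma_kq_kn_k-\eta_k.\end{aligned} \tag{2.11}$$

**Passivity Condition.** As in [1], $D^{-1}-\frac12$ is required to be strictly positive real. Equivalently,
$$\max_{|w|=1}|1-D(w)|<1. \tag{2.12}$$

**Stability and Minimum Phase Conditions.** Two situations are treated together.

- **(O)** *Open loop.* $A$ has no zeros in $|w|\le1$, and $u$ is bounded.
- **(C)** *Closed loop.* $B$ has no zeros in $|w|\le1$, the control is (2.9), and $z^*$ is bounded, with $z^*_{k+N}$ being $\mathcal F_k$-measurable.

**Noise Conditions.** The main result uses either of the following.

- **(N1)** $\sup_k|\nu_k|<\infty$ a.s.
- **(N2)** The $\nu_k$, $k\ge1$, are identically distributed with all moments finite, and $\nu_k$ is independent of $\mathcal F_{k-1}$. The external signal, $u$ in (O) or $z^*$ in (C), is deterministic.

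The next two lemmas are proved in the Appendix. They are deterministic and hold for any sequence $\hat x_k$, bounded or not.

**Lemma 2.1.** *The selection (2.8) gives $\sum\gamma_ka_k<\infty$ and $\sum(\alpha_k/\mu_k)^3<\infty$.*

**Lemma 2.2.** *Under (2.8) and (2.12) there are $c>0$ and $\delta_k\ge0$, with $\sum\delta_k<\infty$, for which the following holds. Let $\xi$ be any sequence vanishing for $k\le0$, let $q=D\xi$ and $h=\xi-q$, and let $V_k\ge0$ satisfy $q_k^2\le V_k\,\hat x_k'P_k\hat x_k$. Then for all $t$,*
$$\sum_{k\le t}\gamma_k(\xi_k^2-h_k^2)\ge c\sum_{k\le t}\gamma_k(\xi_k^2+q_k^2)-\sum_{k\le t}\delta_kV_k .$$

**Remarks.** 1. The rule of [1] lowers the weight when $\alpha_k$ is large. Rule (2.8) lowers it when $\hat\alpha_k$ is small relative to the recent signal size. An informative measurement of moderate size thus receives a substantial weight however late it arrives.

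2. Lemma 2.2 rests on the slow variation of $g$. A rise in the weight by a fixed factor means that $\hat\alpha_k/\mu_k$ has changed by a fixed *power*. The errors preceding the rise are then so small that the resulting loss of passivity is summable.

## 3. CONVERGENCE ANALYSIS

Two standard martingale facts are used [9, 14].

- **(M1)** If $Y_k\ge0$ is adapted, then $\sum Y_k<\infty$ a.s. on the event $\sum E[Y_k|\mathcal F_{k-1}]<\infty$.
- **(M2)** Let $w_k$ be a martingale difference with bounded conditional variances, and let $c_k$ be predictable. Then $\sum_{k\le t}c_kw_k$ converges a.s. on the event $\sum c_k^2<\infty$, and is a.s. $o(\sum_{k\le t}c_k^2)$ elsewhere.

**Theorem 3.1.** *Consider (2.1), (2.2) with any adapted input, and the estimator (2.4), (2.8). Under (2.12), almost surely:*

*(i) $\sup V_k<\infty$, $\ \sum\gamma_k(q_k^2+\xi_k^2)<\infty$ and $\sum\eta_k<\infty$;*

*(ii) $\hat\theta_k$ converges;*

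*(iii) $\inf|\iota'\bar\theta_k|>0$ and $\sup(\theta-\bar\theta_k)'P_k^{-1}(\theta-\bar\theta_k)<\infty$.*

*Proof.* We first use the decomposition of [1, Section 4]. With $\hat x_k,\gamma_k,P_k$ regarded as given, the error equations are linear in $(\tilde\theta_0,n)$. Their solution is thus a sum of $N$ solutions, indexed by $0\le i<N$. The $i$th is driven by the term $F_i\nu_{k-i}$ of $n_k$, and the initial error is assigned to $i=0$.

Relative to the filtration $\mathcal F_{k-i}$, this driving term is a martingale difference and $\hat x_k,\gamma_k,P_k$ are predictable. Each component satisfies (2.10) and (2.11), and assertions (i), (ii) pass to finite sums. So in proving them we may assume that $n_k$ is a martingale difference with bounded conditional variances.

*Result (i).* By Lemma 2.1 and (M1), $\sum\gamma_ka_kn_k^2<\infty$. By (2.10), $\bar q_k=q_k+a_kn_k$ is predictable, and
$$-2\gamma_kq_kn_k=-2\gamma_k\bar q_kn_k+2\gamma_ka_kn_k^2,\qquad \gamma_k^2\bar q_k^2\le2\gamma_kq_k^2+2\gamma_ka_kn_k^2 .$$
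Hence (M2) gives $\sum_{k\le t}\gamma_kq_kn_k=o(\sum_{k\le t}\gamma_kq_k^2)+O(1)$. Summing (2.11) and applying Lemma 2.2, we obtain
$$V_t+\frac c2\sum_{k\le t}\gamma_k(q_k^2+\xi_k^2)+\sum_{k\le t}\eta_k\le K+\sum_{k\le t}\delta_kV_k .$$
Choose $t_0$ with $\sum_{k>t_0}\delta_k\le\frac12$. Then $\max_{k\le t}V_k\le K+\frac12\max_{k\le t}V_k$ for all $t$. So $V_k$ is bounded, and the two series converge.

*Result (ii).* By (2.5), $\|\gamma_kP_k\hat x_k\|^2\le\operatorname{tr}(P_{k-1}-P_k)$, so $\sum\gamma_kP_k\hat x_kn_k$ converges by (M2). Also
$$2\|\gamma_kP_k\hat x_kf_k\|\le\operatorname{tr}(P_{k-1}-P_k)+\gamma_k(1-a_k)f_k^2 .$$
Writing $1-a_k=(1-a_k)^2+a_k(1-a_k)$ shows that the last term is at most $2\gamma_k\xi_k^2+2\eta_k+4\gamma_ka_kn_k^2$, which is summable. Thus $\sum\Delta_k$ converges.

*Result (iii).* Let $\pi_k=\iota'P_k\iota$. Then $|\iota'\bar\theta_k|=|\iota'\hat\theta_k|+\pi_k$, while $|b|\le|\iota'\hat\theta_k|+(V_k\pi_k)^{1/2}$. This gives the first claim. The quadratic form in the second is at most $2V_k+2\pi_0$. ∇∇∇

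For a function $\phi$ on $[1,\infty)$, write
$$\Psi_\phi(y)=y^2\phi(1+\log^+y^{-2}),\qquad \Psi_\phi(0)=0 .$$

**Theorem 3.2.** *In addition to the conditions of Theorem 3.1, assume (O) or (C). Then the following hold almost surely.*

*(i) For some $\rho<1$ depending only on the plant, and with $m_k=\sum_{j=0}^k\rho^{k-j}(1+\nu_j^2)$,*
$$e_k^2+\|\tilde x_k\|^2=o(m_k),\qquad \|\hat x_k\|^2=O(m_k).$$
*In particular, under (N1) the input and output are bounded.*

*(ii) Under (N1) or (N2),*
$$\sum_k\big[\Psi_g(e_k)+\Psi_g(\|\tilde x_k\|)\big]<\infty. \tag{3.1}$$
*Consequently $e_k\to0$, $\tilde x_k\to0$, and $\sum(|e_k|^p+\|\tilde x_k\|^p)<\infty$ for every $p>2$.*

*(iii) Under (N1) or (N2), $\hat\theta_k\to\theta$ on the event that $\sum\Psi_g(v'x_k)=\infty$ for every $v\neq0$.*

*Proof. Result (i).* In case (C),
$$z=z^*+n+e,\qquad L^Nu=B^{-1}[A(z^*+e)+(AF-C)\nu].$$
In case (O), $z=A^{-1}(BL^Nu+C\nu)$. In either case $\hat n=n+\xi$, and therefore
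$$\hat x_k=x_k^*+x_k^\nu+x_k^e. \tag{3.2}$$
The three terms are outputs of stable filters driven by the external signal, by $\nu$, and by $(e,\xi)$ respectively. Thus $x_k^*$ is bounded.

Let $\bar\alpha_k=\hat x_k'P_{k-N}\hat x_k\ge\alpha_k$ and $p_k=(\theta-\bar\theta_{k-N})'\hat x_k$. By Theorem 3.1,
$$q_k^2\le K\alpha_k,\qquad p_k^2\le K\bar\alpha_k .$$
Since $\xi=D^{-1}q$ and $e=p+h$, the signals $\xi,e,x^e,\tilde x$ are outputs of stable filters driven by $(p,q)$. Choose $\rho\in(\frac34,1)$ so that all the impulse responses mentioned so far are $O(\rho^{2i})$, and put
$$U_k=\sum_{j\le k}\rho^{2(k-j)}\bar\alpha_j,\qquad W_k=U_k/m_k .$$
The Cauchy–Schwarz inequality and $\rho^2>\frac12$ give
$$e_k^2+\xi_k^2+\|\tilde x_k\|^2+\|x_k^e\|^2\le KU_k,\qquad \|x_k^\nu\|^2\le Km_k,\qquad \mu_k\le K(m_k+U_k). \tag{3.3}$$

Now $\bar\alpha_k\le\varepsilon_k\mu_k$, where $\varepsilon_k=\alpha_k/\mu_k+\operatorname{tr}(P_{k-N}-P_{k-1})$. By Lemma 2.1, $\sum\varepsilon_k^3<\infty$. From $U_k=\rho^2U_{k-1}+\bar\alpha_k$ and $m_k\ge\rho m_{k-1}$ we get
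$$W_k\le\rho W_{k-1}+K\varepsilon_k(1+W_k).$$
For large $k$ this implies $W_k\le\frac{2\rho}{1+\rho}W_{k-1}+K\varepsilon_k$. Hence
$$\sum W_k^3<\infty, \tag{3.4}$$
and (i) follows from (3.3).

*Result (ii).* The essential bound is
$$\sup_k m_kU_k<\infty. \tag{3.5}$$
Under (N1) it follows from (3.4), because $m_k$ is bounded. Under (N2) it is Lemma A1 of the Appendix. Since $m_k\ge1$, (3.3) and (3.5) give $\bar\alpha_k\mu_k\le K$. In particular $\bar\alpha_k$ is bounded.

Write $\Psi=\Psi_g$, and let $\mathcal L$ be the class of sequences $y$ with $\sum\Psi(y_k)<\infty$. By (2.7), $\Psi(y)$ increases with $|y|$, and
$$\Psi(y)\le y^2,\qquad \Psi(ry)\le\max(r^2,r^6)\Psi(y)\quad(r>0).$$
So $\mathcal L$ is a linear space containing the square summable sequences. It is also preserved by stable filters. Indeed, a filter output obeys $|y^{\rm out}_k|\le K\max_ir^i|y_{k-i}|$ for some $r<1$, whence $\Psi(y_k^{\rm out})\le K\sum_ir^{2i}\Psi(y_{k-i})$.

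We claim that
$$y_k^2\le K\alpha_k\ \text{ and }\ \sum\gamma_ky_k^2<\infty\quad\Longrightarrow\quad y\in\mathcal L. \tag{3.6}$$
If $y_k\ne0$, then $\mu_k/\hat\alpha_k\le K\alpha_k^{-2}\le Ky_k^{-4}$. So $\lambda_k\le K(1+\log^+y_k^{-2})$, and (2.7) gives $\Psi(y_k)\le K\gamma_ky_k^2$. This proves the claim.

By (3.6) and Theorem 3.1, $q\in\mathcal L$. Hence $\xi\in\mathcal L$ and $\|\tilde x\|\in\mathcal L$. Next,
$$e_k=\xi_k+\sum_{j=k-N+1}^k\Delta_j'\hat x_k-\operatorname{sgn}(\iota'\hat\theta_{k-N})\big[\iota'P_k\hat x_k+\iota'(P_{k-N}-P_k)\hat x_k\big].$$
Here $(\Delta_j'\hat x_k)^2\le\eta_j\bar\alpha_k$ and $(\iota'(P_{k-N}-P_k)\hat x_k)^2\le(\pi_{k-N}-\pi_k)\bar\alpha_k$, so these terms are square summable. The remaining term $y_k=\iota'P_k\hat x_k$ satisfies $y_k^2\le\pi_0\alpha_k$ and, by (2.5), $\gamma_ky_k^2\le\pi_{k-1}-\pi_k$. It lies in $\mathcal L$ by (3.6). This proves (3.1). The stated consequences follow from $g(s)\ge s^{-2}$.

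*Result (iii).* Let $P_\infty=\lim P_k$ and $v=P_\infty w$, with $w$ arbitrary. Since $P_\infty\le P_k$, we have $v'P_k^{-1}v\le w'P_\infty w$. Thus $(v'\hat x_k)^2\le K\alpha_k$ and $\sum\gamma_k(v'\hat x_k)^2<\infty$. By (3.6) and (ii), $v'x\in\mathcal L$. On the stated event this forces $v=0$, so $P_\infty=0$. Then $\|\tilde\theta_k\|^2\le V_k\|P_k\|\to0$. ∇∇∇

**Remarks.** 1. Take $g(s)=s^{-1-\delta}$. By (3.1), the number of instants in the entire run with $|e_k|>\varepsilon$ is $O(\varepsilon^{-2}\log^{1+\delta}(1/\varepsilon))$ as $\varepsilon\to0$.

2. For the same $g$, separating the terms with $e_k^2\le1/M$ gives
$$\sum_{k\in S}e_k^2\le K(1+\log M)^{1+\delta}$$
simultaneously for *all* sets $S$ of $M$ instants, wherever they lie. The case $S=\{1,\dots,M\}$ is the familiar accumulated error, for which [1] gives $o(M^{1/2+\varepsilon})$.

3. Result (iii) requires no relation between the extreme eigenvalues of the information matrix. Excitation of fixed size in every direction suffices, however rarely it recurs.

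## 4. CONVERSE RESULTS

**Failure Without Weighting.** Consider
$$z_k=\tfrac12z_{k-1}+\tfrac12u_{k-1}+\nu_k-\tfrac12\nu_{k-1}, \tag{4.1}$$
with $\nu_k$ i.i.d. uniform on $[-1,1]$. This plant is stable and minimum phase, and it satisfies (2.12). Allow two input lags in the model, so that
$$\hat x_k'=[z_{k-1},u_{k-1},u_{k-2},\hat n_{k-1}].$$
The ordinary ELS tracker is (2.4) with $\gamma_k\equiv1$ and the control law $\hat\theta_k'\hat x_{k+1}=z^*_{k+1}$. It is a.s. well defined if $\iota'\hat\theta_0\ne0$, because each new gain estimate either equals the preceding one or is a nonconstant affine function of $\nu_k$.

**Theorem 4.1.** *For every $P_0>0$ and every $\hat\theta_0$ with $\iota'\hat\theta_0\neq0$, there is a deterministic trajectory with values in $\{1,2\}$ for which this tracker has*
$$\limsup|z_k-z_k^*-\nu_k|>0\quad\text{and}\quad\limsup\|\tilde x_k\|>0\qquad a.s.$$

*Proof.* Here $f_k=e_k$ and $h_k=\frac12\xi_{k-1}$. Put $\epsilon_k=a_k(e_k+\nu_k)$ and $\hat y_k=z_k-\hat n_k$. Then
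$$\xi_k=e_k-\epsilon_k,\qquad \hat y_k=z_k^*+\epsilon_k,\qquad u_{k-1}=2(z_k^*+e_k)-(z_{k-1}^*+e_{k-1}). \tag{4.2}$$
On the event $\Omega=\{\sup|e_k|<\infty\}$ the regressors are bounded. There (2.6) and $a_k\le\alpha_k$ give
$$\sum a_k^2<\infty,\qquad\sum\epsilon_k^2<\infty. \tag{4.3}$$
We use the invertible linear change of regressor to $\psi_k=(s_k,\chi_k)$, where
$$s_k=(\hat y_{k-1},\ \hat n_{k-1}),\qquad \chi_k=(u_{k-1}-\hat y_{k-1},\ u_{k-2}-\hat y_{k-1}).$$

Steps 1 and 2 show that a constant set point leaves the estimate biased. In these steps $z_k^*=1$ for all large $k$, and we work on $\Omega$. With $v_k=2e_k-e_{k-1}$, we then have for large $k$
$$s_k=(1+\epsilon_{k-1},\ \nu_{k-1}+\xi_{k-1}),\qquad\chi_k=(v_k-\epsilon_{k-1},\ v_{k-1}-\epsilon_{k-1}).$$

*Step 1: energy balance.* Let $S_t=\sum_{k\le t}e_k^2$. Sum the first line of (2.11), and use (4.3), (M2) and $E\nu_k^2=\frac13$. This gives
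$$V_t+(\tfrac34+o(1))S_t=\tfrac13\sum_{k\le t}a_k+O(1).$$
Also $\log\det P_t^{-1}=-\sum_{k\le t}\log(1-a_k)+O(1)=\sum_{k\le t}a_k+O(1)$. Since $\psi_k$ is bounded and its first entry tends to $1$, we have $ct\le\det P_t^{-1}\le Kt^4$. Thus for large $t$,
$$S_t\le K\log t,\qquad V_t+S_t\ge\tfrac14\log t. \tag{4.4}$$

*Step 2: bias.* Put $\beta_t=t^{-1/2}\sum_{k\le t}(|e_k|+|\epsilon_k|)$. Hardy's inequality gives
$$\sum_{t\le T}\beta_t^2/t\le4\sum_{k\le T}(|e_k|+|\epsilon_k|)^2=O(\log T).$$
Call $t$ *good* if $\beta_t\le(\log t)^{1/4}$. The remaining instants have logarithmic density zero, meaning that the sum of $1/t$ over those up to $T$ is $o(\log T)$. We show that
$$\|\tilde\theta_t\|>1/72\quad\text{for all large good }t. \tag{4.5}$$

Let $R$ and $\vartheta=(\vartheta_s,\vartheta_\chi)$ be $P_t^{-1}$ and $\tilde\theta_t$ in the new coordinates. Then $\vartheta_\chi$ consists of the errors in the two input coefficients. The normal equations are
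$$R\vartheta=-\sum_{k\le t}\psi_k(\nu_k+\tfrac12\xi_{k-1})+O(1), \tag{4.6}$$
and the blocks of $R$ satisfy
$$R_{ss}/t\to\operatorname{diag}(1,\tfrac13),\qquad R_{s\chi}=O(1+t^{1/2}\beta_t),\qquad\|R_{\chi\chi}\|\le18S_t+o(\log t).$$
The law of the iterated logarithm and (M2) give $\sum_{k\le t}s_k\nu_k=O((t\log\log t)^{1/2})$. Also $\sum_{k\le t}s_k\xi_{k-1}=O(t^{1/2}\beta_t)$.

Suppose that $\|\vartheta_\chi\|\le1/72$ along an infinite sequence of good $t$. Along this sequence the first two rows of (4.6) yield $\vartheta_s=O(t^{-1/2}(\log t)^{1/4})$. Hence $R_{\chi s}\vartheta_s$ and $\vartheta_s'R_{ss}\vartheta_s$ are both $o(\log t)$. By (M2), (4.3) and (4.4), the last row of (4.6) becomes
$$(R_{\chi\chi}\vartheta_\chi)_2=-\tfrac12\sum_{k<t}v_ke_k+o(\log t).$$
But $\sum_{k<t}v_ke_k\ge S_{t-1}=S_t-O(1)$. Therefore
$$\tfrac12S_t\le\tfrac{18}{72}S_t+o(\log t),$$
so $S_t=o(\log t)$ along the sequence. It follows that
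$$V_t\le2\vartheta_s'R_{ss}\vartheta_s+2\vartheta_\chi'R_{\chi\chi}\vartheta_\chi=o(\log t).$$
This contradicts (4.4) and proves (4.5).

*Step 3: the trajectory.* We take $z_k^*=2$ at instants $k=t_j+1$, $j\ge1$, and $z_k^*=1$ at all other $k\ge1$. Let $t_0=0$, and suppose $t_1,\dots,t_{j-1}$ have been chosen. Run the tracker with only these pulses, and for $t>t_{j-1}$ consider the event
$$E_t=\Big\{\|\tilde\theta_t\|\le1/72,\ \max_{t_{j-1}<k\le t}|e_k|\le1\Big\}.$$
Almost surely, the set of $t$ for which $E_t$ occurs has logarithmic density zero. On $\Omega$ this follows from Step 2, and off $\Omega$ the set is finite. By bounded convergence, $\sum_{t\le T}\Pr(E_t)/t=o(\log T)$. So we can choose $t_j>t_{j-1}+10$ with $\Pr(E_{t_j})\le2^{-j}$.

This event is unaffected by the trajectory after time $t_j$. Under the completed trajectory, therefore, a.s. only finitely many of the selected events occur.

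*Step 4: bursts.* Under the completed trajectory, consider a path on which $e_k\to0$. By Step 3, $\|\tilde\theta_{t_j}\|>1/72$ for all large $j$. By (4.2) and (4.3), $a_k$, $\xi_k$ and $q_k=\xi_k-\frac12\xi_{k-1}$ tend to zero. So does $\Delta_k$, since $\|P_k\hat x_k\|^2\le\|P_0\|a_k$. Consequently $\tilde\theta_{t_j}'\hat x_k\to0$ for $k=t_j-1,\dots,t_j+2$.

With $t=t_j$, (4.2) shows that the corresponding four vectors $\psi_k$ are, up to $o(1)$,
$$(1,\nu_{t-2},0,0),\quad(1,\nu_{t-1},0,0),\quad(1,\nu_t,2,0),\quad(2,\nu_{t+1},-2,1).$$
Their determinant is $2(\nu_{t-1}-\nu_{t-2})$. By independence, its modulus is a.s. at least $2$ for infinitely many $j$. Along these $j$ we obtain $\tilde\theta_{t_j}\to0$, a contradiction. Thus $\limsup|e_k|>0$ a.s.

Finally, $\xi_k=(1-a_k)e_k-a_k\nu_k$, where $a_k$ and $e_k$ are predictable. When $e_k\ne0$, there is conditional probability $\frac14$ that $\nu_k$ has the opposite sign and modulus at least $\frac12$. In that case $|\xi_k|\ge\min(|e_k|,\frac12)$. The conditional Borel–Cantelli lemma gives $\limsup|\xi_k|>0$ a.s. ∇∇∇

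**Remarks.** 1. The weights alone account for the difference between Theorems 3.2 and 4.1. Under (N1), the proof of Theorem 3.2 uses no lower bound on the gain estimate. It remains valid with $\bar\theta_k=\hat\theta_k$ whenever the control law is well defined, as it is for (4.1).

2. Weights that decay with elapsed time can also fail, already in open loop. Let $z_k=u_{k-1}+\nu_k$ with $|\nu_k|\le1$. Take $\hat x_k'=[u_{k-1},u_{k-2}]$, $P_0=I$, $\hat\theta_0=0$, and $u_k=\pm1$ for $k\ge-1$. On such inputs the control weights of [1] and the logarithmic weights of [7, 8] are bounded by a deterministic sequence tending to zero. Let $u$ change sign infinitely often, but so rarely that the weights at the instants with $\hat x_k'=\pm[1,-1]$ sum to at most $\frac18$. The directions $[1,1]$ and $[1,-1]$ decouple, so $|[1,-1]\hat\theta_k|\le\frac12$ for all $k$. The true value is $1$. Hence the prediction $\hat\theta_{k-1}'\hat x_k$ has excess error at least $\frac12$ at every sign change.

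**Sharpness of the Rate.** The integrability condition in (2.7) reflects a limitation of all controllers.

**Theorem 4.2.** *Let $\phi:[1,\infty)\to(0,\infty)$ be nonincreasing.*

*(i) If $\int_1^\infty\phi<\infty$, there is a $g$ satisfying (2.7) for which $\sum\Psi_\phi(e_k)<\infty$ a.s. under the conditions of Theorem 3.2(ii).*

*(ii) Suppose $\int_1^\infty\phi=\infty$. Let $z_k=bu_{k-1}+\nu_k$, with i.i.d. standard Gaussian noise and $z_k^*=1$ for $k\ge1$. Then any causal control law not depending on $b$ gives $\sum\Psi_\phi(z_k-z^*_k-\nu_k)=\infty$ a.s., for Lebesgue almost every $b\in[1,2]$.*

*Proof. Result (i).* Normalize $\phi(1)=1$ and take
$$g(s)=s^{-2}\Big(1+2\int_1^sr\phi(r)\,dr\Big).$$
Then $g\ge\phi$, $\ g'=2(\phi-g)/s\le0$ almost everywhere, and $\int g=1+2\int\phi$. So (2.7) holds and (3.1) applies.

*Result (ii).* We first derive a logarithmic lower bound of the kind known from [15, 16]. Put $e_k=bu_{k-1}-1$ and $S_t=\sum_{k\le t}e_k^2$. Let $Q$ be the law under which the outputs are i.i.d. $\mathcal N(1,1)$ and the same control law is used. The log likelihood ratio of the true law $\Pr_b$ to $Q$ up to time $t$ is
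$$\Lambda_t=\sum_{k\le t}e_k\nu_k+\tfrac12S_t .$$
By (M2), $\Lambda_t\le S_t+K$ a.s. under $\Pr_b$.

Let $G_t(b)$ be the event that $S_t$ and $\Lambda_t$ are both at most $\frac14\log t$. Then $\Pr_b(G_t(b))\le t^{1/4}Q(G_t(b))$. If $\bar u$ is the mean of the first $t$ inputs, then $S_t\ge t(\bar u-1/b)^2$. So for fixed data, $G_t(b)$ occurs only for a set of $b\in[1,2]$ of measure $O((\log t/t)^{1/2})$. By Fubini's theorem,
$$\int_1^2\Pr\nolimits_b(G_t(b))\,db=O\big(t^{-1/4}(\log t)^{1/2}\big).$$
Apply the Borel–Cantelli lemma along $t=2^j$, and use the monotonicity of $S_t$. For almost every $b$, almost surely,
$$S_t\ge\tfrac14\log t-K\quad\text{for all }t.$$

Now let $\phi_k=\phi(1+2\log k)$, which is nonincreasing. Summation by parts gives
$$\sum_{k\le t}\phi_ke_k^2\ge\tfrac14\sum_{k\le t}\phi_k/k-K\to\infty .$$
Since $\Psi_\phi(e_k)\ge\phi_k(e_k^2-k^{-2})$, the result follows. ∇∇∇

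## 5. CONCLUSIONS

Weighting has a role that time averages do not reveal. The unweighted ELS tracker can be biased by its own small errors during long quiet periods, and can then burst infinitely often. The rule (2.8), which adds one scalar state to the recursion, prevents this. Under the passivity and minimum phase conditions, and either (N1) or (N2), it yields pointwise convergence with every summability property permitted by the integral test of Theorem 4.2.

The results are for scalar plants, and their constants depend on the sample path. The bound on the accumulated squared error exceeds the logarithmic lower bound by a slowly growing factor. No claim is made that this factor can be removed for (2.8).

## APPENDIX

*Proof of Lemma 2.1.* For $r>0$ let $\Phi_k=\log\det(I+rP_k)$, which is nonnegative and nonincreasing. By concavity of $\log\det$ and (2.5), with $P=P_{k-1}$,
$$\Phi_{k-1}-\Phi_k\ge\gamma_k(1-a_k)\,\hat x_k'\,rP^2(I+rP)^{-1}\hat x_k\ge\gamma_k(1-a_k)\big(\alpha_k-\|\hat x_k\|^2/r\big).$$
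Fix $s\ge1$ and take $r=2e^s$. If $\lambda_k\le s$, then $\|\hat x_k\|^2\le e^s\alpha_k$, so the right side is at least $a_k/2$. Hence
$$\sum_{k:\,\lambda_k\le s}a_k\le2\log\det(I+2e^sP_0)\le Ks .$$
Grouping the instants according to $2^i\le\lambda_k<2^{i+1}$ gives
$$\sum\gamma_ka_k\le K\sum_{i\ge0}2^{i}g(2^i)<\infty .$$

For the second claim put $y_k=\alpha_k/\mu_k\le\|P_0\|$. We have $\gamma_k\ge\lambda_k^{-2}\ge\frac12e^{1-\lambda_k}=\hat\alpha_k/(2\mu_k)$, and $\hat\alpha_k\ge cy_k$. So $a_k\ge\frac12\min(1,\gamma_k\alpha_k)\ge cy_k^2$. By (2.6), $\sum a_ky_k\le\operatorname{tr}P_0$. Thus $\sum y_k^3<\infty$. ∇∇∇

*Proof of Lemma 2.2.* Choose $\tau>1$ and $\kappa<1$ with $|1-D(w)|^2\le\kappa$ on $|w|=\tau^{1/2}$. Parseval's identity and causality give
$$\sum_{k\le t}\tau^kh_k^2\le\kappa\sum_{k\le t}\tau^k\xi_k^2\quad\text{for all }t .$$
Define
$$\omega_k=\sup_{i\ge0}\tau^{-i}\gamma_{k+i}\ge\gamma_k .$$
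This depends on future weights, which is harmless because the argument is pathwise. The sequence $\tau^{-k}\omega_k$ is nonincreasing, so summation by parts gives $\sum_{k\le t}\omega_kh_k^2\le\kappa\sum_{k\le t}\omega_k\xi_k^2$. In particular $\sum_{k\le t}\omega_kq_k^2\le4\sum_{k\le t}\omega_k\xi_k^2$.

Let $J=\{k:\omega_k>\gamma_k\}$. Write $\gamma_k=\omega_k-(\omega_k-\gamma_k)$ and use
$$\xi_k^2-h_k^2\le2q_k\xi_k\le\frac{1-\kappa}2\xi_k^2+\frac2{1-\kappa}q_k^2 .$$
This yields
$$\sum_{k\le t}\gamma_k(\xi_k^2-h_k^2)\ge\frac{1-\kappa}2\sum_{k\le t}\omega_k\xi_k^2-\frac2{1-\kappa}\sum_{k\le t,\ k\in J}\omega_kq_k^2 .$$
It therefore suffices to prove
$$\sum_{j\in J}\omega_j\,\hat x_j'P_j\hat x_j<\infty. \tag{A.1}$$

Take $j\in J$ with $\hat x_j\ne0$. The supremum defining $\omega_j$ is attained at some $k=j+i$ with $i\ge1$, and $\gamma_k>\tau\gamma_j$. By (2.7), $\lambda_k\le(1-2c_0)\lambda_j$, where $1-2c_0=\tau^{-1/2}$. There are two cases.

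If $i\ge c_0\lambda_j$, then $\omega_j\le\tau^{-c_0\lambda_j}\le K\lambda_j^{-4}\le K\gamma_j^2$. The $j$th term of (A.1) is then at most $K\gamma_ja_j$.

If $i<c_0\lambda_j$, then $\mu_j\le2^i\mu_k\le e^{c_0\lambda_j}\mu_k$. Hence
$$\hat\alpha_j/\hat\alpha_k=(\mu_j/\mu_k)e^{\lambda_k-\lambda_j}\le e^{-c_0\lambda_j}<1 .$$
It follows that $\alpha_j=\hat\alpha_j\le e^{-c_0\lambda_k}\hat\alpha_k\le K\gamma_k\hat\alpha_k\le Ka_k$. The $j$th term of (A.1) is then at most $K\tau^{-i}\gamma_ka_k$.

Distinct $j$ give distinct pairs $(k,i)$. So both contributions are summable by Lemma 2.1. ∇∇∇

**Lemma A1.** *Under the conditions of Theorem 3.2 and (N2), the bound (3.5) holds almost surely.*

*Proof.* We may assume $E\nu_1^2>0$. All moments of $m_k$ are bounded uniformly in $k$, so $m_k=O(k^\delta)$ a.s. for every $\delta>0$. Put $x_k^0=x_k^*+x_k^\nu$. Let $d_k,d_k^*,d_k^\nu$ be the values of the quadratic form $P_{k-N}$ at $x_k^0,x_k^*,x_k^\nu$ respectively. By (3.2) and (3.3), $d_k\le KU_k=Km_kW_k$.

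*Step 1: the noise-driven part.* Write $x_k^\nu=\sum_iT_i\nu_{k-i}$ and $\Gamma=E\nu_1^2\sum_iT_iT_i'$. By monotonicity of $P_k$, (3.4) and Hölder's inequality,
$$\operatorname{tr}\Big(P_k\sum_{j\le k}x_j^0x_j^{0\prime}\Big)\le\sum_{j\le k}d_j=O(k^{3/4}).$$

The Gál–Koksma strong law [17] implies that a centred sequence whose sums over all blocks of length $l$ have variance $O(l)$ has partial sums $O(k^{1/2}\log^2k)$ a.s. It applies to the centred entries of $x_j^\nu x_j^{\nu\prime}$ and $x_j^*x_j^{\nu\prime}$, whose covariances decay geometrically. Therefore
$$\sum_{j\le k}x_j^0x_j^{0\prime}=k\Gamma+\sum_{j\le k}x_j^*x_j^{*\prime}+O(k^{3/4}),$$
and so $\operatorname{tr}(P_k\Gamma)=O(k^{-1/4})$. Since $x_k^\nu$ lies in the range of $\Gamma$,
$$d_k^\nu\le Km_kk^{-1/4}. \tag{A.2}$$

*Step 2: the deterministic part.* From $d_k^*\le2d_k+2d_k^\nu$ we obtain
$$\sum(d_k^*/m_k)^5<\infty. \tag{A.3}$$
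Fix a rational $\delta\in(0,1]$. For each $\varepsilon=2^{-i}$, $i\ge0$, partition a ball containing all the $x_k^*$ into $O(\varepsilon^{-\dim\theta})$ cells of diameter at most $\varepsilon$. Let $J_\varepsilon$ consist of the times of the first $\varepsilon^{-15}$ visits of $x^*_k$ to each cell. This set is deterministic and has size polynomial in $1/\varepsilon$. Markov's inequality and the Borel–Cantelli lemma give
$$\max_{j\in J_\varepsilon}m_j\le K\varepsilon^{-\delta}\quad\text{for all these }\varepsilon .$$

If $k\notin J_\varepsilon$, its cell was visited at $\varepsilon^{-15}$ earlier times in $J_\varepsilon$. By (A.3), one of these times $j$ has $d_j^*\le K\varepsilon^3m_j\le K\varepsilon^2$. Monotonicity of $P_k$ then gives
$$d_k^*\le2d_j^*+2\|P_0\|\varepsilon^2\le K_1\varepsilon^2 .$$
Thus $d_k^*>K_1\varepsilon^2$ implies $m_k\le K\varepsilon^{-\delta}$. When $d_k^*>0$, take the largest such $\varepsilon$. Since $d_k^*$ is bounded, this shows $m_k(d_k^*)^\delta\le K$. Together with (A.2), we have a.s.
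$$\sup_km_kd_k^\delta<\infty\quad\text{for every rational }\delta\in(0,1]. \tag{A.4}$$

*Step 3: growth in one step.* We show that
$$U_k\le K_2(U_{k-1}+d_k). \tag{A.5}$$
In case (O), $x^e_k$ depends only on past errors, so $\|x_k^e\|^2\le KU_{k-1}$ and (A.5) is immediate.

In case (C), write $\hat x_k=x_k^\circ+b^{-1}e_k\iota$. Then $x_k^\circ-x_k^0$ and $h_k$ depend only on past errors, and $\|x_k^\circ-x_k^0\|^2+h_k^2\le KU_{k-1}$. Substitution in $e_k=p_k+h_k$ gives
$$b^{-1}(\iota'\bar\theta_{k-N})\,e_k=(\theta-\bar\theta_{k-N})'x_k^\circ+h_k .$$
By Theorem 3.1(iii), $e_k^2\le K(U_{k-1}+d_k)$. The same bound follows for $\bar\alpha_k$, which proves (A.5).

*Step 4: conclusion.* By (3.4) and (M1), a.s. for every rational $r>0$,
$$\sum(1+\nu_k^2)^{3/r}W_{k-1}^3<\infty,\quad\text{so that}\quad(1+\nu_k^2)W_{k-1}^r\to0 .$$
On a given path choose a rational $\delta\in(0,1]$ with $\rho K_2^\delta<1$. Set $r=\delta/(1+\delta)$ and $Y_k=m_kU_k^\delta$, so that $U_k^\delta=Y_k^rW_k^r$. From (A.4), (A.5) and $m_k=\rho m_{k-1}+1+\nu_k^2$,
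$$Y_k\le\rho K_2^\delta Y_{k-1}+K(1+\nu_k^2)U_{k-1}^\delta+K\le\rho K_2^\delta Y_{k-1}+KY_{k-1}^r+K .$$
Since $r<1$, the sequence $Y_k$ is bounded. As $m_k\ge1$, so is $U_k$, and hence so is $m_kU_k=Y_kU_k^{1-\delta}$. ∇∇∇
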